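# Vanishing Prior Bias in Robust Regression at Every Corruption Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior helps a regression method withstand adaptive attacks, but the guarantee of Fan et al. (2022) for their TRIP algorithm pays for this with bias. Under heavy corruption, their error bound is proportional to the error of the prior, however large the sample. We remove this trade-off for a Gaussian prior that the attacker has not seen. We give two polynomial-time algorithms, CN (**C**orrected **N**ewton step) and CNHT (**C**orrected **N**ewton regression via **H**ard **T**hresholding), and analyze them for fixed designs, with no upper limit on the corrupted fraction $\alpha<1$. For sub-Gaussian designs with a small-ball property, $n=O(d)$ samples in dimension $d$ reduce the prior bias by any constant factor, and further samples reduce it polynomially. For Gaussian designs, the exponent is of order $(1-\alpha)^2$. A lower bound for low-degree polynomial estimators has an exponent of the same order. We also show that the prior must be hidden when $\alpha\ge1/2$.

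*Keywords:* Robust regression; Adaptive attack; Prior information; Corrected score; Hard thresholding

## 1 Introduction

A few corrupted responses can ruin a least-squares fit. The problem is hardest under an adaptive adversarial attack (AAA). Here
$$y=X^Tw^*+b^*+\epsilon,\qquad X=[x_1,\dots,x_n]\in\mathbb R^{d\times n},\qquad \|b^*\|_0\le k^*=\alpha n, \tag{1}$$
and the attacker chooses $b^*$ knowing $X$, $w^*$ and the noise $\epsilon$, whose level is $\sigma$.

Fan et al. (2022) counter such attacks with a prior mean $w_0$ and a penalty matrix $M$. Let $\Lambda_m$ be the largest eigenvalue of $X_IX_I^T$ over sets $I$ of at most $m$ columns. Their main result (Theorems 1 and 2 there) assumes $2\Lambda_{k+k^*}<\lambda_{\min}(XX^T+M)$, where $k>k^*$ is the thresholding level. For Gaussian designs and fixed $\alpha$, it bounds the error of TRIP by
$$O(\sigma)+O\big(\lambda_{\max}(M)/n\big)\,\|w_0-w^*\|_2. \tag{2}$$
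Since $\Lambda_m\ge(m/n)\Lambda_n$ for $m\le n$, the assumption forces $M$ to be at least of order $n$ for every fixed $\alpha>1/4$. The bound (2) is then no smaller, in order, than the error of $w_0$ itself. Fan et al. point out that more data do not reduce this bias, and ask whether it can be lowered.

In their simulations, $w_0=w^*+\nu u$ with $u\sim\mathcal N(0,I)$, and the attack does not use $w_0$. Their theory uses neither fact. We show that together these facts remove the trade-off. For a Gaussian design and **every fixed $\alpha<1$**, we obtain in polynomial time
$$\|\hat w-w^*\|_2\le O(\sigma)+O\Big((d/n)^{c(1-\alpha)^2}+d^{-1/8}\Big)\,\nu\sqrt d. \tag{3}$$
Here $c>0$ is absolute and $\nu\sqrt d\approx\|w_0-w^*\|_2$. To our knowledge, no earlier polynomial-time method reduces the prior error by an arbitrary constant factor from $O(d)$ samples when most responses are adaptively corrupted.

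Like Theorem 1 of Fan et al., our basic results concern a fixed design. They require no Gaussian covariates and no sum-of-squares certificates, and they allow any prior covariance. The simpler algorithm also extends to corrupted covariates, the other question raised in that paper.

The scope of the improvement is as follows. Bound (2) holds for every $w_0$, whereas we need a hidden prior with a known Gaussian error law. Proposition 5 shows that hiding it is necessary. Our constants are large, and for small $\alpha$ the prior-free methods of Section 2 are better. The paper is theoretical and reports no experiments.

Section 2 discusses earlier work, and Section 3 sets out the model. The algorithms are in Section 4 and their guarantees in Section 5. Section 6 lists open problems, and the appendices contain the proofs.

## 2 Related Work

Hard thresholding was analyzed by Bhatia et al. (2015, 2017). The first of these papers tolerates an adaptive fraction $1/65$. Fan, Ng and Hu (2023) remove the bias of TRIP by repeatedly recentering its prior, with a proved corruption level of about $1\%$. For Gaussian designs, $\ell_1$ regression reaches $0.239$ (Dwork et al., 2007; Karmalkar and Price, 2019). Sharp or nearly sharp rates for small $\alpha$ are given by Dalalyan and Thompson (2019) and Diakonikolas et al. (2026). Fractions close to one can be tolerated if the attack ignores the data (Suggala et al., 2019; d'Orsi et al., 2021).

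When most responses are adversarial, the closest work is list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020). One can compute a short list and keep the element nearest to $w_0$, in the spirit of the semi-verified model of Charikar et al. (2017). Where this route applies, it gives a smaller prior term than (3). However, it uses $d^{\mathrm{poly}(1/(1-\alpha))}$ samples and certifiable anti-concentration. Diakonikolas et al. (2021) give statistical query evidence that list decoding needs sample sizes of this form. Our algorithms use the prior throughout the computation and never form a list. Gaussian side information is also known to ease non-adversarial problems such as tensor PCA (Richard and Montanari, 2014).

Several of our tools are borrowed. Corrected scores come from measurement-error models (Stefanski, 1989; Nakamura, 1990). Splitting a Gaussian observation into independent copies is standard in selective inference (Rasines and Young, 2023). We use the metric median of Nemirovski and Yudin (see Hsu and Sabato, 2016) and spectral filtering (see Diakonikolas and Kane, 2023). Our lower bound combines conditional moment matching (Diakonikolas et al., 2021; Damian et al., 2024) with the cumulant and dual-certificate methods of Schramm and Wein (2022) and Sohn and Wein (2025).

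## 3 Problem Formulation

Write $X_S$ for the columns of $X$ indexed by $S$, and $\|\cdot\|$ for the Euclidean or operator norm.

**Assumption 1 (clean subset).** There are an unknown set $S\subset[n]$, an orthogonal projection $\Pi$, and a known $\lambda\in(0,1]$ such that
$$|y_i-x_i^Tw^*|\le\sigma\quad(i\in S),\qquad \tfrac1nX_SX_S^T\succeq\lambda(I-\Pi).$$

Responses outside $S$ are arbitrary. The main case is $\Pi=0$. A nonzero $\Pi$ allows directions about which the clean samples say little.

**Assumption 2 (hidden prior).** Given $(X,y,w^*)$, we have $w_0\sim\mathcal N(w^*,\Sigma_0)$, with $\Sigma_0\succ0$ known.

For example, $w_0$ may be the least-squares estimate from an independent, undisclosed experiment with Gaussian noise of known variance.

Fix $s>0$ with $s^2\ge\max_ix_i^T\Sigma_0x_i$. This is the scale of the prior's prediction error. Define
$$\chi_k=\frac1n\Big\|\Big[(x_i^Tx_l)\,(x_i^T\Sigma_0x_l/s^2)^k\Big]_{i,l\le n}\Big\|,\qquad k\ge0. \tag{4}$$
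These numbers can be computed from the design. Schur's inequality says that $\|A\circ B\|\le\|A\|\max_iB_{ii}$ for positive semidefinite $A$ and $B$. Hence $\Lambda_n/n=\chi_0\ge\chi_1\ge\cdots$.

The number $\chi_2$ is small when there are many nearly orthogonal covariates. For isotropic sub-Gaussian designs with $\Sigma_0=\nu^2I$, Appendix C gives $s\asymp\nu\sqrt d$ and $\chi_2=O(d/n+d^{-1/2})$.

## 4 Methodology

Both algorithms use the prior several times. A *copy at level $\theta$* is a vector with law $\mathcal N(w^*,\theta\Sigma_0)$. Independent copies at levels $\theta_1,\dots,\theta_N$ can be generated whenever
$$\sum_j1/\theta_j\le1. \tag{5}$$
Indeed, (5) and Cauchy–Schwarz make $\operatorname{diag}(\theta_j)-\mathbf 1\mathbf 1^T$ positive semidefinite. Draw a centered Gaussian $(g_1,\dots,g_N)$ with covariance $(\operatorname{diag}(\theta_j)-\mathbf 1\mathbf 1^T)\otimes\Sigma_0$, and return the vectors $w_0+g_j$.

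### 4.1 CN: Corrected Newton Step

A residual at a copy equals the residual at $w^*$ plus Gaussian noise of known variance, whatever the design and the attack. We can therefore deconvolve it. A *score* $\psi$ is either a polynomial or the bounded function
$$\psi(t)=\int_0^t\operatorname{sinc}^2(\omega u/2)\,du=\int_{-1}^1(1-|u|)\frac{\sin(\omega ut)}{\omega u}\,du, \tag{6}$$
where $\operatorname{sinc}x=\sin x/x$. Its correction at variance $v$ is
$$\psi_v(t)=\mathbb E\,\psi(t+\mathrm i\sqrt v\,g),\qquad g\sim\mathcal N(0,1).$$
For (6), this multiplies the last integrand by $e^{\omega^2u^2v/2}$.

> **Algorithm 1 (CN).** Input: an active set $A\subset[n]$, a score $\psi$, and independent copies $h,h'$ at level $\theta$.
>
> 1. With $v_i=\theta x_i^T\Sigma_0x_i$, compute
> $$\tilde F=\frac1n\sum_{i\in A}\psi_{v_i}(x_i^Th-y_i)\,x_i,\qquad \tilde H=\frac1n\sum_{i\in A}\psi'_{v_i}(x_i^Th'-y_i)\,x_ix_i^T.$$
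> 2. Let $\hat H$ minimize $\|(B-\tilde H)\Sigma_0^{1/2}\|_F$ over symmetric $B\succeq(\lambda/4)I$.
> 3. Return $h-\hat H^{-1}\tilde F$.

Step 2 is a semidefinite least-squares problem. For $\Sigma_0=\nu^2I$, it simply raises the eigenvalues of $\tilde H$ to at least $\lambda/4$.

The Hermite expansion of $\tilde F$ in $h-w^*$ has coefficients evaluated at $w^*$, even when $h$ is far from $w^*$. Its constant term is small if $\psi$ is small, regardless of the number of outliers. Its linear term is a Hessian times $h-w^*$, and for a monotone score the outliers can only increase this Hessian. The remaining terms are controlled by $\chi_2,\chi_3,\dots$. One Newton step therefore cancels most of the error of $h$.

### 4.2 CNHT: Corrected Newton Regression via Hard Thresholding

Correcting (6) inflates the variance exponentially in $\omega^2$, which limits a single step to a logarithmic gain. CNHT discards large residuals, applies a polynomial score of fixed degree, and repeats at half the scale. Put
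$$\omega=10^4/\lambda,\qquad p=\lceil100\omega^2\rceil,\qquad J=2p+1,\qquad P(t)=\int_0^tq(u)^2du, \tag{7}$$
where $q$ is the Taylor polynomial of order $p-1$ of $\operatorname{sinc}(\omega u/2)$ at zero. Thus $J=O(\lambda^{-2})$. Let $c_\lambda>0$ be the constant of Lemma B in Appendix B.

> **Algorithm 2 (CNHT).** Input: a target ratio $\eta>0$ and a failure probability $\delta\in(0,1)$.
>
> 1. Set $m=\lceil\log_2(2/\delta)\rceil$, $R_t=2^{2-t}\sqrt{m\operatorname{tr}\Sigma_0}$ and $R_{\min}=s\eta\sqrt{12m/c_\lambda}$. Let $T\ge0$ be the largest integer with $R_T\ge R_{\min}$. If there is none, or if $\eta^2>c_\lambda$, set $T=0$.
> 2. Let $w^{(0)}$ be a copy at level 2.
> 3. For $t=0,\dots,T-1$, with $\theta_t=c_\lambda R_t^2/(s\eta)^2$:
>    - Run $2(m+T-t)$ trials. Each trial takes three new copies $h,h',h''$ at level $\theta_t$ and calls CN with the score $R_tP(\cdot/R_t)$ and
>    $$A=\{i:\ |y_i-x_i^Tw^{(t)}|\le\omega R_t,\ \ |x_i^T(h''-w^{(t)})|\le\omega s\sqrt{\theta_t}\}.$$
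>    - Select the output that is the center of the smallest ball containing more than half of the outputs.
>    - Let $w^{(t+1)}$ be its projection onto the ball of radius $R_t$ about $w^{(t)}$.
> 4. Return $w^{(T)}$.

CNHT does not need to know $\sigma$.

## 5 Theoretical Convergence Analysis

Theorems 1 and 3 treat fixed designs, and Theorem 4 treats random ones. Proposition 5 and Theorem 6 give the limits. We use the following notions of Bhatia et al. (2015).

**Definition (SSC and SSS).** The subset strong convexity and smoothness constants at level $j$ are
$$\lambda_j=\min_{|I|=j}\lambda_{\min}(X_IX_I^T),\qquad \Lambda_j=\max_{|I|=j}\lambda_{\max}(X_IX_I^T).$$

If $\lambda_{|S|}>0$, the design condition in Assumption 1 holds with $\Pi=0$ and $\lambda=\min(1,\lambda_{|S|}/n)$. A constant factor in the SSS bounds below can be absorbed by rescaling $X$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\Lambda_n\le n$, and let $\chi\in(0,1]$ satisfy $\chi\ge\chi_2$. Run CN with $A=[n]$, $\theta=2$ and the score (6), where $1/\omega=\sigma+2s/\sqrt{\log(e/\chi)}$. Then, for an absolute constant $C$,*
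$$\mathbb E\|\hat w-w^*\|^2\le\frac C{\lambda^2}\Big(\sigma^2+\frac{s^2}{\log(e/\chi)}\Big)+48\operatorname{tr}(\Pi\Sigma_0).$$

No condition compares the corrupted samples with the clean ones, and no tail condition is imposed. Since the quantities (4) are computable, they can also be enforced by filtering.

**Corollary 2 (corrupted covariates).** *Let Assumption 2 hold, and let $\sigma,s$ and $\beta,\lambda,\chi\in(0,1]$ be known. Suppose an unknown set $S$ with $|S|\ge\beta n$ has the following properties.*

- *For $i\in S$, we have $|y_i-x_i^Tw^*|\le\sigma$ and $x_i^T\Sigma_0x_i\le s^2$.*
- *With the matrices in (4) restricted to $S\times S$, we have $\chi_0\le1$ and $\chi_2\le\chi$.*
- *Every $S'\subset S$ with $|S'|\ge|S|/2$ satisfies $X_{S'}X_{S'}^T\succeq\lambda nI$.*

*The pairs $(x_i,y_i)$ outside $S$ may be arbitrary. Then a polynomial-time filter followed by CN achieves*
$$\mathbb E\|\hat w-w^*\|^2\le\frac C{\beta\lambda^2}\Big(\sigma^2+\frac{s^2}{\log(e/\chi)}\Big).$$

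Our main theorem gives a polynomial rate when the SSS constants grow as they do for sub-Gaussian data.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $n\ge d$ and*
$$\Lambda_j\le d+j\log(en/j)\qquad(1\le j\le n). \tag{8}$$
*Let $J=O(\lambda^{-2})$ be as in (7), and run CNHT with any $\eta$ such that*
$$\eta^2\ge\max\Big\{(d/n)^{1/J},\ \max_{2\le k\le J}\chi_k^{1/k},\ \operatorname{tr}(\Pi\Sigma_0)/s^2\Big\}. \tag{9}$$
*Then $T\le C_\lambda\log(2n/d)$ and, with probability at least $1-\delta$,*
$$\|\hat w-w^*\|\le C_\lambda\Big(\sigma+s\,\eta\sqrt{\log(2/\delta)}\Big),$$
*where $C_\lambda$ depends only on $\lambda$.*

For random designs we also allow the prior to be off center.

**Theorem 4.** *Fix $\alpha<1$. Let the $x_i$ be i.i.d., centered and isotropic, with sub-Gaussian norm at most $K$. Suppose that for some $\rho>0$, every unit vector $v$ satisfies $\mathbb P(|x_1^Tv|\le\rho)\le(1-\alpha)/4$. Let $y$ follow (1) under any AAA, with $\|\epsilon\|^2\le2n\sigma^2$. Let*
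$$w_0=w^*+a+\nu u,$$
*where $a$ is arbitrary, $\nu>0$ is known, and $u\sim\mathcal N(0,I)$ is independent of $(X,y,w^*,a)$.*

*There are $C,\kappa>0$, depending only on $(\alpha,K,\rho)$, such that for $Cd\le n\le e^d$, CNHT achieves*
$$\|\hat w-w^*\|\le C(\sigma+\|a\|)+C\Big((d/n)^\kappa+d^{-1/8}\Big)\nu\sqrt{d\log(2/\delta)}$$
*with probability at least $1-\delta-C/n$. For $x_i\sim\mathcal N(0,I)$, one can take $\kappa=c(1-\alpha)^2$ with $c>0$ absolute.*

Gaussian noise satisfies the condition on $\epsilon$ with probability $1-e^{-\Omega(n)}$, so (3) follows. Each trial costs $O(nd^2)$ arithmetic operations and one eigendecomposition.

The next result shows that the attacker must not see the prior.

**Proposition 5.** *Let $\alpha\ge1/2$, $n$ be even, $\sigma=0$ and $w_0=w^*+\nu u$. If the attack may depend on $w_0$, then for every design, every estimator has worst-case mean squared error at least $\nu^2d/2$.*

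Finally, we bound the exponent in the low-degree model of computation.

**Theorem 6.** *Let $\alpha\in[1/2,1)$ and $G=\max\{3,\lfloor(6(1-\alpha))^{-2}\rfloor\}$. Take $x_i\sim\mathcal N(0,I)$, $\sigma=0$ and $\Sigma_0=\nu^2I$. There is $c_\alpha>0$ such that, whenever $D\ge1$ and*
$$d\le n\le c_\alpha d^{G/2}(D+1)^{-9(G-2)},$$
*there exist a law for $w^*$ and an attack satisfying Assumption 2 with the following properties. The attack changes at most $\alpha n$ responses with probability at least $1-e^{-c_\alpha n}$. Every estimator that is a polynomial of degree at most $D$ in $X$, with coefficients depending arbitrarily on $(y,w_0)$, satisfies*
$$\mathbb E\|\hat w-w^*\|^2\ge c_\alpha(D+1)^{-9}\,(d/n)^{1/(G-2)}\,\nu^2d.$$

Here $1/(G-2)\asymp(1-\alpha)^2$. In this range of $n$, the term $d^{-1/8}$ in (3) is dominated by the term before it. Thus, for polylogarithmic $D$, the upper and lower exponents agree up to an absolute factor. Theorem 6 is evidence of computational hardness. It is not a lower bound for all polynomial-time algorithms.

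## 6 Conclusion

With a hidden Gaussian prior, tolerating heavy adaptive corruption does not require a bias proportional to the error of the prior. This holds at every corruption level below one, for fixed designs as well as random ones.

We have not determined the constant in the exponent, or whether the logarithmic rate of Theorem 1 is necessary without tail conditions. We do not claim that the term $d^{-1/8}$ is optimal. It would also be useful to handle priors whose error law is known only approximately.

## References

- Bhatia, K., Jain, P., and Kar, P. (2015). Robust regression via hard thresholding. arXiv:1506.02428.
- Bhatia, K., Jain, P., Kamalaruban, P., and Kar, P. (2017). Consistent robust regression. *NeurIPS*.
- Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. arXiv:1611.02315.
- Dalalyan, A., and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *NeurIPS*.
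- Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
- Diakonikolas, I., and Kane, D. M. (2023). *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press.
- Diakonikolas, I., Kane, D. M., Pensia, A., Pittas, T., and Stewart, A. (2021). Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.
- d'Orsi, T., Novikov, G., and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.
- Dwork, C., McSherry, F., and Talwar, K. (2007). The price of privacy and the limits of LP decoding. *STOC*.
- Fan, Z., Li, Z., Wang, J., Lin, D. K. J., Xiong, X., and Hu, Q. (2022). A Bayesian robust regression method for corrupted data reconstruction. arXiv:2212.12787.
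- Fan, Z., Ng, S. H., and Hu, Q. (2023). A novel framework for improving the breakdown point of robust regression algorithms. arXiv:2305.12220.
- Hsu, D., and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR* 17.
- Karmalkar, S., Klivans, A., and Kothari, P. (2019). List-decodable linear regression. arXiv:1905.05679.
- Karmalkar, S., and Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. *SOSA*.
- Nakamura, T. (1990). Corrected score function for errors-in-variables models. *Biometrika* 77.
- Raghavendra, P., and Yau, M. (2020). List decodable learning via sum of squares. arXiv:1905.04660.
- Rasines, D. G., and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.
- Richard, E., and Montanari, A. (2014). A statistical model for tensor PCA. *NeurIPS*.
- Schramm, T., and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics* 50.
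- Sohn, Y., and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.
- Suggala, A. S., Bhatia, K., Ravikumar, P., and Jain, P. (2019). Adaptive hard thresholding for near-optimal consistent robust regression. arXiv:1903.08192.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. Convergence Proof for CN

In Appendices A and B, $(X,y,w^*)$ is fixed and $e_i=x_i^Tw^*-y_i$. We write $He_k$ for the monic Hermite polynomials of the standard normal law.

**Lemma A.** *Fix $A$ and a score $\psi$. Put*
$$M_k=\frac1n\sum_{i\in A}\psi^{(k)}(e_i)^2,\qquad H=\frac1n\sum_{i\in A}\psi'(e_i)x_ix_i^T,\qquad V=\sum_{k\ge2}\frac{\chi_k(\theta s^2)^kM_k}{(k-1)!}.$$
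*If $H\succeq\frac\lambda4(I-2\Pi)$, then the output $w^+$ of CN satisfies*
$$\mathbb E\|w^+-w^*\|^2\le432\lambda^{-2}(\chi_0M_0+V)+24\,\theta\operatorname{tr}(\Pi\Sigma_0).$$
*Here $s$ and $\chi_k$ may be computed from the indices in $A$ alone, keeping the factor $1/n$.*

*Proof.* Let $\Sigma=\theta\Sigma_0$, $\zeta=h-w^*$ and $\xi_i=x_i^T\zeta$. Define
$$W_{i,k}=\mathbb E_g(\xi_i+\mathrm i\sqrt{v_i}\,g)^k=v_i^{k/2}He_k(\xi_i/\sqrt{v_i}).$$
The Hermite covariance identity gives $\mathbb E[W_{i,k}W_{l,k'}]=\mathbf 1_{k=k'}\,k!\,(x_i^T\Sigma x_l)^k$. Expanding $\psi$ at $e_i$ yields
$$\psi_{v_i}(e_i+\xi_i)=\sum_{k\ge0}\psi^{(k)}(e_i)W_{i,k}/k!.$$
For a polynomial the sum is finite. For (6), the bound $|\psi^{(k)}|\le\omega^{k-1}$ on $\mathbb R$, for $k\ge1$, justifies the expansion pointwise and in $L^2$. The same expansion applies to $\psi'$.

By (4),
$$0\le Q_k:=\frac1{n^2}\sum_{i,l\in A}\psi^{(k)}(e_i)\psi^{(k)}(e_l)(x_i^Tx_l)(x_i^T\Sigma x_l)^k\le\chi_k(\theta s^2)^kM_k.$$
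Separating the orders $0$, $1$ and at least $2$, we get $\tilde F=F+H\zeta+N$, where
$$\|F\|^2=Q_0\le\chi_0M_0,\qquad\mathbb E\|N\|^2=\sum_{k\ge2}Q_k/k!\le V.$$
The Frobenius inner product of $x_ix_i^T\Sigma^{1/2}$ and $x_lx_l^T\Sigma^{1/2}$ is $(x_i^Tx_l)(x_i^T\Sigma x_l)$. The expansion of $\psi'$ therefore gives
$$\mathbb E\|(\tilde H-H)\Sigma^{1/2}\|_F^2=\sum_{k\ge1}Q_{k+1}/k!\le V.$$

Put $\gamma=\lambda/4$. The matrix $H+2\gamma\Pi$ is feasible in Step 2. By optimality and the triangle inequality,
$$\|(\hat H-H)\Sigma^{1/2}\|_F\le2\|(\tilde H-H)\Sigma^{1/2}\|_F+2\gamma\|\Pi\Sigma^{1/2}\|_F.$$
Since $\hat H$ is independent of $\zeta$,
$$\mathbb E\|(\hat H-H)\zeta\|^2=\mathbb E\|(\hat H-H)\Sigma^{1/2}\|_F^2\le8V+8\gamma^2\operatorname{tr}(\Pi\Sigma).$$
Finally,
$$w^+-w^*=\hat H^{-1}\big[(\hat H-H)\zeta-F-N\big],\qquad\|\hat H^{-1}\|\le1/\gamma.$$
The mean squared error is thus at most $3\gamma^{-2}(9V+\chi_0M_0)+24\operatorname{tr}(\Pi\Sigma)$. ∎

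**Proof of Theorem 1.** Two copies at level 2 satisfy (5). The score (6) has $|\psi|\le\pi/\omega$ and $\psi'\ge0$, with $\psi'(t)\ge1/2$ for $|\omega t|\le1$. Since $\omega\sigma\le1$,
$$H\succeq\tfrac\lambda2(I-\Pi)\succeq\tfrac\lambda4(I-2\Pi).$$
Also $M_0\le\pi^2/\omega^2$ and $M_k\le\omega^{2k-2}$ for $k\ge1$. Using $2s^2\omega^2\le\frac12\log(e/\chi)$, we obtain
$$V\le2s^2\chi\,e^{2s^2\omega^2}\le2s^2\sqrt{e\chi}\le Cs^2/\log(e/\chi).$$
Apply Lemma A. ∎

**Proof of Corollary 2.** Discard the samples with $x_i^T\Sigma_0x_i>s^2$. For the others, set
$$\Phi_i=\big(x_i,\ \chi^{-1/2}x_i\otimes(\Sigma_0^{1/2}x_i/s)^{\otimes2}\big).$$
The Gram matrix of the $\Phi_i$ is the matrix in (4) for $k=0$ plus $\chi^{-1}$ times that for $k=2$. Hence $\|\sum_{i\in S}\Phi_i\Phi_i^T\|\le2n$.

Start with weights $r_i=1$. While $\|\sum_ir_i\Phi_i\Phi_i^T\|>8n/\beta$, take a top unit eigenvector $v$, put $t_i=\langle v,\Phi_i\rangle^2$, and multiply each positive $r_i$ by $1-t_i/\max_{l:r_l>0}t_l$. Each pass sets a weight to zero, so there are at most $n$ passes.

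In each pass, at most a fraction $\beta/4$ of the removed weight comes from $S$. So $S$ loses total weight at most $\beta n/4$, and $A=\{i:r_i\ge1/2\}$ contains at least half of $S$. On $A$ we have $\chi_0\le16/\beta$ and $\chi_2\le16\chi/\beta$. Repeat the proof of Theorem 1 with this active set and $\Pi=0$. ∎

## Appendix B. Convergence Proof for CNHT

**Lemma B.** *There is $c_\lambda>0$, depending only on $\lambda$, with the following property. Under the hypotheses of Theorem 3, suppose that $\eta^2\le c_\lambda$, $\sigma\le c_\lambda R$ and $\|w-w^*\|\le R$ for a fixed $w$. Then a trial with center $w$, radius $R$ and level $\theta=c_\lambda R^2/(s\eta)^2$ returns a point within $R/6$ of $w^*$ with probability at least $0.9$.*

*Proof.* Rescale so that $R=1$. Write $c=c_\lambda\le1/\omega$ and $\tau^2=\theta s^2=c/\eta^2\ge1$. The constants $C$ in this proof depend on $\lambda$ but not on $c$. Put
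$$z_i=x_i^T(w^*-w),\qquad\xi_i''=x_i^T(h''-w^*).$$
Then $\sum_iz_i^2\le\Lambda_n\le2n$, and $\xi''_i$ is a centered Gaussian with variance at most $\tau^2$.

*Step 1: the Hessian.* If $i\in S\setminus A$, then $|z_i|>\omega/2$ or $|z_i+\xi_i''|>\omega\tau$. By Markov's inequality, $\mathbb E|S\setminus A|\le11n/\omega^2$. So with probability at least $0.98$, we have $|S\setminus A|\le\varepsilon n$, where $\varepsilon=550/\omega^2$.

By (9), $d/n\le c$. On this event, (8) gives
$$\tfrac1n\|X_{S\setminus A}\|^2\le d/n+\varepsilon\log(e/\varepsilon)\le c+2\sqrt\varepsilon\le\lambda/2.$$
All derivatives of sinc are bounded by one, so
$$|q(t)-\operatorname{sinc}(\omega t/2)|\le(\omega|t|/2)^p/p!. \tag{10}$$
Thus $P'=q^2\ge0$ everywhere, and $P'(e_i)\ge1/2$ for $i\in S$. It follows that
$$H\succeq\tfrac12\big(\lambda(I-\Pi)-\tfrac\lambda2I\big)=\tfrac\lambda4(I-2\Pi).$$

*Step 2: moments on the active set.* The function $j\log(en/j)$ increases on $[0,n]$, with value $0$ at $0$. Let $j_0$ be the largest integer in $[0,n]$ at which it is at most $d$. Let $L$ index the $j_0$ largest values of $|z_i|$.

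By (8), $\sum_{i\in L}z_i^2\le2d$. For $j>j_0$, the $j$th largest $z_i^2$ is at most $\Lambda_j/j\le2\log(en/j)$. Therefore
$$\frac1n\sum_{i\notin L}z_i^{2J}\le\int_0^1(2\log(e/x))^Jdx\le e(2J)^J.$$
For $i\in A$ we have $|z_i|\le\omega\tau+|\xi_i''|$. Since $d/n\le\eta^{2J}$,
$$\mathbb E\,\frac1n\sum_{i\in L\cap A}z_i^{2J}\le\frac{2d}n\max_i\mathbb E(\omega\tau+|\xi''_i|)^{2J-2}\le C(\eta\tau)^{2J}=Cc^J.$$
For small $c$, this average is at most 1 with probability at least $0.98$. On $A$ we have $|e_i|\le|z_i|+\omega$, and $\omega\le\sqrt J$. Minkowski's inequality then gives
$$\Big(\frac1n\sum_{i\in A}e_i^{2J}\Big)^{1/(2J)}\le2\sqrt J+\omega\le3\sqrt J. \tag{11}$$

*Step 3: the size of the score.* By (10) and $p!\ge(p/e)^p$,
$$|P(t)|\le\frac{2\pi}\omega+\frac2J\Big(\frac{e\omega}{2p}\Big)^{2p}|t|^J.$$
Using (11), $J\le3p$ and $p\ge100\omega^2$, we get
$$\sqrt{M_0}\le\frac{2\pi}\omega+\frac6{\sqrt J}\Big(\frac{27e^2\omega^2}{4p}\Big)^p\le\frac{2\pi}\omega+2^{-p}\le\frac7\omega.$$
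Since $\deg P\le J$, (11) also gives $M_k\le C$ for $k\le J$. For $k>J$ we have $M_k=0$.

*Step 4: the error.* Condition on a value of $h''$ in both events above. By (9),
$$V\le C\sum_{k=2}^J(\eta\tau)^{2k}\le Cc^2,\qquad\theta\operatorname{tr}(\Pi\Sigma_0)\le c.$$
As $\chi_0\le2$, Lemma A bounds the conditional mean squared error by
$$432\cdot2\cdot49\cdot10^{-8}+Cc^2+24c.$$
This is at most $10^{-3}$ for small $c$. By Markov's inequality, the error exceeds $1/6$ with conditional probability at most $0.036$. The total failure probability is at most $0.076$. ∎

**Proof of Theorem 3.** All levels are fixed before any copy is drawn. They satisfy (5), because for $T\ge1$,
$$\frac12+\sum_{t<T}\frac{6(m+T-t)}{\theta_t}\le\frac12+\frac{6s^2\eta^2}{c_\lambda R_T^2}\sum_{j\ge1}(m+j)4^{-j}\le1.$$
By Gaussian concentration, $\|w^{(0)}-w^*\|\le R_0$ with probability at least $1-2^{-m}$.

Assumption 1 gives
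$$\lambda\operatorname{tr}((I-\Pi)\Sigma_0)\le\frac1n\sum_{i\in S}x_i^T\Sigma_0x_i\le s^2.$$
Hence $\operatorname{tr}\Sigma_0\le s^2(\lambda^{-1}+\eta^2)$. Together with (9), this proves the bound on $T$. It also settles the case $\eta^2>c_\lambda$, since then $R_0\le C_\lambda s\eta\sqrt m$. Assume from now on that $\eta^2\le c_\lambda$.

Suppose $\|w^{(t)}-w^*\|\le R_t$ and $\sigma\le c_\lambda R_t$. Given the past, the trials of stage $t$ are independent. By Lemma B and the Chernoff bound, more than half of them land within $R_t/6$ of $w^*$, except with probability $0.36^{m+T-t}\le2^{-(m+T-t)}$.

In that case, the selected ball has radius at most $R_t/3$ and contains a successful output. Its center is therefore within $R_t/2$ of $w^*$. Projection onto a ball containing $w^*$ does not increase this distance, so $\|w^{(t+1)}-w^*\|\le R_{t+1}$.

The failure probabilities sum to at most $2^{1-m}\le\delta$. If $\sigma\le c_\lambda R_t$ for all $t<T$, the final error is at most $R_T<2R_{\min}$. Otherwise, let $t$ be the first stage with $R_t<\sigma/c_\lambda$. The error at that stage is at most $R_t$, and the remaining moves have total length at most $2R_t$. The final error is then at most $3\sigma/c_\lambda$. ∎

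## Appendix C. SSC/SSS Guarantees and Proof of Theorem 4

Write $\beta=1-\alpha$. We verify the hypotheses of Theorem 3 on an event that depends only on $X$.

*Smoothness.* For a fixed set $I$ of size $j$, we have $\|X_I\|\le C_K(\sqrt j+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Take $t^2=d+2j\log(en/j)$ and a union bound. With probability at least $1-2e^{-d}$,
$$\Lambda_j\le C_1^2\big(d+j\log(en/j)\big)\quad\text{for all }j,$$
where $C_1$ depends only on $K$. Replacing $(X,w)$ by $(X/C_1,C_1w)$ gives (8) and divides $\lambda$ by $C_1^2$. Since $n\le e^d$, we have $\max_i\|x_i\|^2\le3C_1^2d$. Take $s^2=3C_1^2\nu^2d$.

*The clean subset.* Replace $w^*$ by $w^*+a$ and $\epsilon$ by $\epsilon-X^Ta$. This centers the prior and increases $\sigma$ by at most $C\|a\|$, so we may assume $a=0$. Let $S$ consist of the uncorrupted indices with $|\epsilon_i|\le2\sigma/\sqrt\beta$. Markov's inequality gives $|S|\ge\beta n/2$.

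*Convexity.* Slabs have VC dimension $O(d)$. For $n\ge Cd$, the VC inequality shows that with probability $1-e^{-\Omega(n)}$, every slab $\{x:|x^Tv|\le\rho\}$ with $\|v\|=1$ contains at most $3\beta n/8$ samples. Hence
$$\tfrac1nX_SX_S^T\succeq(\beta\rho^2/8)I,$$
and Assumption 1 holds with $\Pi=0$.

*Coherence.* Fix $i$ and $2\le k\le J$. Given $x_i\ne0$, the variables $(|x_i^Tx_l|/\|x_i\|)^{k+1}$, for $l\ne i$, are i.i.d. with bounded fourth moments. By the fourth-moment inequality for sums, their average exceeds a suitable constant with probability $O(n^{-2})$.

Take a union bound over $i$ and $k$, and bound the norm in (4) by the largest absolute row sum. With probability $1-O(1/n)$,
$$\chi_k\le C\big(d/n+d^{-(k-1)/2}\big)\qquad(2\le k\le J).$$
So (9) holds with $\eta=C((d/n)^{1/(2J)}+d^{-1/8})$. Theorem 3 gives the claim with $\kappa=1/(2J)$.

*The Gaussian exponent.* For Gaussian covariates we obtain $\lambda\asymp\beta$ by setting aside a few directions. Let $r=\lceil128/\beta\rceil$. If $r>d$, take $\Pi=I$.

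Otherwise, fix a set $S$ with $|S|\ge\beta n/2\ge16d$. Let $f(X_S)$ be the minimum of $\|QX_S\|_F$ over orthogonal projections $Q$ of rank $r$. This function is 1-Lipschitz, and it is at least $\sqrt r$ times the least singular value of $X_S$. By Gordon's inequality, that singular value has mean at least $\sqrt{|S|}-\sqrt d$. Thus $\mathbb Ef\ge\frac34\sqrt{r|S|}$.

Since $\frac14\sqrt{r|S|}\ge2\sqrt n$, Gaussian concentration gives $f\ge\frac12\sqrt{r|S|}$ for all such $S$ simultaneously, with probability at least $1-2^ne^{-2n}$. Now $f^2$ is the sum of the $r$ smallest eigenvalues of $X_SX_S^T$. So the $r$th smallest is at least $|S|/4\ge\beta n/8$. Let $\Pi$ project onto the bottom $r-1$ eigenvectors.

In both cases, $\frac1nX_SX_S^T\succeq\frac\beta8(I-\Pi)$ and $\operatorname{tr}(\Pi\Sigma_0)/s^2=O(r/d)$. The same choice of $\eta$ therefore works. Here $C_1$ is absolute, so $J=O(\beta^{-2})$. ∎

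## Appendix D. Proofs of the Lower Bounds

**Proof of Proposition 5.** Draw $w^*\sim\mathcal N(0,\nu^2I)$. Then $w'=w_0-w^*$ is an independent vector with the same law. The attacker picks a uniformly random half $I$ of the samples and sets $y_i=x_i^Tw'$ on $I$.

The map $(w^*,w',I)\mapsto(w',w^*,I^c)$ preserves both the joint law and the observations. Hence
$$\mathbb E\|\hat w-w^*\|^2=\tfrac12\mathbb E\big(\|\hat w-w^*\|^2+\|\hat w-w'\|^2\big)\ge\tfrac14\mathbb E\|w^*-w'\|^2=\nu^2d/2.\qquad∎$$

**Lemma D.** *For $\alpha$ and $G$ as in Theorem 6, there is a pair $(Z,Y)$ with $Z\sim\mathcal N(0,1)$ such that $\mathbb E[He_j(Z)\mid Y]=0$ for $1\le j<G$ and $0.97\,\mathbb P(Y=Z)>1-\alpha$.*

*Proof.* Let $\phi$ be the standard normal density.

Suppose $G=3$, and put $t=1/\sqrt2$. Set $Y=Z$ if $|Z|\le t$. Otherwise, draw $Y\in[-t,t]$ with density
$$\phi(y)\,\frac{1-y^2-ty\operatorname{sgn}Z}{2t\phi(t)}.$$
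This is nonnegative. The identities
$$\int_{|z|\le t}(1-z^2)\phi=\int_{|z|>t}(z^2-1)\phi=2t\phi(t),\qquad\int_{|z|>t}|z|\phi=2\phi(t)$$
show that it integrates to one and that both conditional moments vanish. Moreover, $\mathbb P(Y=Z)=\operatorname{erf}(1/2)>0.52$.

Suppose $G>3$. Let $\varphi_l$ be the orthonormal Hermite functions, and put $\mathcal K(y,z)=\sum_{l<G}\varphi_l(y)\varphi_l(z)$. This kernel reproduces $Q\phi$ for every polynomial $Q$ of degree below $G$. Mehler's formula gives
$$\sum_lr^l\varphi_l(y)^2\le(\pi(1-r^2))^{-1/2}\qquad(0<r<1).$$
Taking $r=1-1/G$ and using Cauchy–Schwarz, we get $|\mathcal K|\le K_0:=e\sqrt{G/\pi}$.

Let $Y\sim\mathcal N(0,1)$. Given $Y=y$, let $Z$ have the law
$$K_0^{-1}\phi(y)\,\delta_y(dz)+\big(1-\mathcal K(y,z)/K_0\big)\phi(z)\,dz.$$
By the reproducing property, this is a probability law whose moments below order $G$ are Gaussian. Since $\int\mathcal K(y,z)\phi(y)dy=\phi(z)$, the marginal law of $Z$ is standard normal. Finally,
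$$\mathbb P(Y=Z)=K_0^{-1}\int\phi^2=\frac1{2e\sqrt G},\qquad\frac{0.97}{2e\sqrt G}>\frac1{6\sqrt G}\ge1-\alpha.\qquad∎$$

**Proof of Theorem 6.** Put
$$\mu=0.03,\qquad B=(D+1)^3,\qquad b=0.005\,B^{-3}(d/n)^{1/(G-2)},\qquad R^2=b\nu^2d/6.$$
For small $c_\alpha$, the assumed range of $n$ ensures that $b^2d\ge1$ and that $d$ is large.

*Step 1: the instance.* Let $w^*=Rv$, with $v$ uniform on $\{\pm d^{-1/2}\}^d$. Draw independent flags $f_i\sim\mathrm{Bernoulli}(\mu)$. If $f_i=0$, draw $Y_i$ from the law of $Y$ given $Z=x_i^Tv$ in Lemma D. If $f_i=1$, draw it from the marginal law of $Y$. Set $y_i=RY_i$.

Hoeffding's inequality gives the corruption bound. The vector $y$ is independent of $(v,w_0)$, and the flags are independent of $(v,w_0,y)$.

Given $w_0=Rv+\nu u$, the coordinates of $v$ are independent, with means
$$\bar v_j=d^{-1/2}\tanh\big(\tfrac b6\sqrt d\,v_j+\sqrt{b/6}\,u_j\big).$$
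If $\|u\|^2\le2d$, then $\|\bar v\|^2\le b$. So the event $\{\|\bar v\|^2\le b\}$, which depends only on $w_0$, has probability at least $0.9$. In Steps 2 and 3, we condition on $y$ and on a value of $w_0$ in this event.

*Step 2: reduction to cumulants.* Let $\mathsf H_\gamma$, for $\gamma\in\mathbb N^d$, be the orthonormal Hermite polynomials. Given $v$, the $x_i$ are independent. The component of $x_i$ orthogonal to $v$ is standard Gaussian and independent of $x_i^Tv$. The Hermite generating function therefore gives
$$m_{i,\gamma}(v):=\mathbb E[\mathsf H_\gamma(x_i)\mid v]=\zeta_{|\gamma|}(Y_i)\sqrt{|\gamma|!/\gamma!}\;v^\gamma\qquad(\gamma\ne0),$$
where $\zeta_j(Y)=(1-\mu)\mathbb E[He_j(Z)\mid Y]/\sqrt{j!}$. Note that $\zeta_j=0$ for $1\le j<G$, and that $\zeta_j(Y)$ has second moment at most 1.

For $\Gamma=(\gamma_1,\dots,\gamma_n)$, let $I(\Gamma)=\{i:\gamma_i\ne0\}$ and $|\Gamma|=\sum_i|\gamma_i|$. Define
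$$\mathsf H_\Gamma=\prod_i\mathsf H_{\gamma_i}(x_i),\qquad U_\Gamma=\prod_{i\in I(\Gamma)}\mu^{-1}f_i\mathsf H_{\gamma_i}(x_i).$$
Given $v$ and $f_i=1$, the vector $x_i$ is standard Gaussian. Hence the $U_\Gamma$ are orthogonal, with $\mathbb EU_\Gamma^2=\mu^{-|I(\Gamma)|}$. Moreover, $\mathbb E[U_\Gamma\mathsf H_{\Gamma'}]$ vanishes unless $\Gamma'$ agrees with $\Gamma$ on $I(\Gamma)$. In that case it equals $\mathbb E\prod_{i\in I(\Gamma')\setminus I(\Gamma)}m_{i,\gamma'_i}(v)$.

Let $\kappa_{j,\Gamma}$ be the joint cumulant of $v_j$ and the variables $m_{i,\gamma_i}(v)$, $i\in I(\Gamma)$. Put $U_j=\sum_{|\Gamma|\le D}\kappa_{j,\Gamma}U_\Gamma$. The moment–cumulant formula, grouped by the block containing $v_j$, gives
$$\mathbb E[U_j\mathsf H_{\Gamma'}]=\mathbb E[v_j\mathsf H_{\Gamma'}]\qquad(|\Gamma'|\le D).$$
So every polynomial $g_j(X)$ of degree at most $D$ satisfies $\mathbb E(g_j-v_j)^2\ge\mathbb Ev_j^2-\mathbb EU_j^2$. Summing over $j$,
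$$\mathbb E\|g-v\|^2\ge1-\Xi,\qquad\Xi=\sum_j\sum_{|\Gamma|\le D}\mu^{-|I(\Gamma)|}\kappa_{j,\Gamma}^2. \tag{12}$$

*Step 3: bounding the cumulants.* Fix a support $\{i_1,\dots,i_k\}$ and degrees $j_1,\dots,j_k\ge G$, with $N=1+\sum_lj_l\le D+1$. Divide $[N]$ into $k+1$ groups of sizes $1,j_1,\dots,j_k$. For $\iota:[N]\to[d]$, let $\kappa(\iota)$ be the joint cumulant of the $k+1$ products $\prod_{t\in\text{group}}v_{\iota(t)}$.

The factor $|\gamma|!/\gamma!$ counts the orderings of a multi-index. The corresponding part of $\Xi$ is therefore
$$\mu^{-k}\prod_l\zeta_{j_l}(Y_{i_l})^2\sum_\iota\kappa(\iota)^2.$$

Suppose the level sets of $\iota$ form a partition with $N-r$ classes, of which $N_1$ are singletons. Then $N_1\ge N-2r$. By independence of the coordinates, $\kappa(\iota)=0$ unless the classes connect all $k+1$ groups. This requires $r\ge k$.

Expand $\kappa(\iota)$ into products of moments. The absolute values of the coefficients sum to at most $N^N$. In each product, a singleton $t$ contributes $\bar v_{\iota(t)}$, and every other position contributes at most $d^{-1/2}$ in absolute value. Summing $\kappa(\iota)^2$ over all $\iota$ with the given partition yields at most
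$$N^{2N}\|\bar v\|^{2N_1}d^{-r}\le N^{2N}b^N(b^2d)^{-r}\le N^{2N}b^N(b^2d)^{-k}.$$
There are at most $N^N$ partitions, so $\sum_\iota\kappa(\iota)^2\le(Bb)^N(b^2d)^{-k}$.

*Step 4: summation.* Average over $y$, and sum over supports and degrees. This gives
$$\mathbb E_y\Xi\le Bb\sum_{k\ge0}\Big(\frac n{\mu b^2d}\sum_{j\ge G}(Bb)^j\Big)^k\le Bb\sum_{k\ge0}\Big(\frac{2nB^Gb^{G-2}}{\mu d}\Big)^k.$$
Since $G\le3(G-2)$, the last ratio is at most $1/3$. Hence $\mathbb E_y\Xi\le0.01$. By (12), the mean squared error for $w^*$ is at least $0.9\cdot0.99\,R^2$, which is the stated bound. ∎
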